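# How Many Classes Does a Domain Latent Class Model Need for a Time Series?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Domain Latent Class Model (DLCM) absorbs dependence by adding classes or by grouping items into domains. The domains may be shared by all classes (homogeneous) or specific to each class (heterogeneous). We determine what class-specific domains are worth when the $J$ items form a Markov chain and a domain holds at most $m$ items. As $m$ and $J/m$ grow, a homogeneous DLCM needs $\exp\{(W+o(1))J/m\}$ classes, where $W$ is Wyner's common information of two consecutive items. A heterogeneous DLCM needs $\exp\{(T+o(1))J/m\}$ classes, where $T$ is their tumula information. We show that $T<W$ whenever all transitions are possible, and that $W/T$ is unbounded. Both rates are cases of one formula, which gives the best attainable fit of partially heterogeneous models as well. We also find the sharp gain from a fixed number of classes. It is bounded for homogeneous DLCMs and of order $\sqrt J$ for heterogeneous ones, although the population has no subgroups.

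*Keywords:* Latent Class, Local Dependence, Markov Chain, Common Information, Model Misspecification

## 1 Introduction

### 1.1 Problem Statement

Bowers and Culpepper (2022) introduced DLCMs to relax the conditional independence assumption of latent class analysis. Each class $c$ partitions the $J$ items into domains. Within the class, domains are independent, and the items of a domain have an unrestricted joint distribution. If $\Pi_c$ is the partition used by class $c$, a response vector $x$ has probability

$$F(x)=\sum_{c=0}^{C-1}\pi_cF_c(x),\qquad F_c(x)=\prod_{B\in\Pi_c}\theta_{cB}(x_B).\tag{1}$$

A hyperparameter $\mathsf{MaxItems}$, which we write as $m$, caps the size of a domain. The model has three versions. Homogeneous DLCMs use one partition. Heterogeneous DLCMs allow one partition per class. Partially heterogeneous DLCMs arrange the classes in groups, with one partition per group.

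Time series are a main motivation for the model. They also pose a difficulty. A long series does not fit in one domain, so every class must cut it in many places. Dependence across these cuts can only be carried by the class label. A heterogeneous class must make as many cuts as a homogeneous one, and in a stationary series every location looks alike. One might therefore expect heterogeneity to be useless here.

We ask how many classes each version needs in order to reproduce a stationary Markov chain, and how well it fits with fewer. The three versions turn out to have different answers.

### 1.2 Contribution to Past Work

Three lines of work bear on this question. The first concerns joint variables in latent class analysis. The idea goes back to Goodman (1974). Class-specific blocks appear in Marbac, Biernacki and Vandewaele (2015) as well as in Bowers and Culpepper (2022). The latter show by example that one dependent pair can double the number of classes in a traditional model, and they compare the homogeneous and heterogeneous versions numerically. We know of no approximation theory that separates these versions.

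The second concerns mixtures of product distributions with a fixed partition. Wyner (1975) showed that approximating $n$ independent copies of a pair takes about $e^{nW}$ components, when each component must make the first coordinates independent of the second. Yu and Tan (2018) proved an exponential strong converse, and Liu, Xu and Chen (2010) treated more than two parts. Wyner also defined a relaxation allowing some conditional dependence, studied further by Sula and Gastpar (2019). Austin (2020) bounds the number of product components needed under a transportation metric. In all of this work the partition is given in advance and shared by the components.

The third concerns the least divergence from a product distribution to a given joint distribution. This is the error of the mean-field approximation. Schmitt, Girardi and Burri (2026) call it the *tumula information* and identify it as an error exponent in hypothesis testing.

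We make three contributions. First, we find the limiting misfit of the best DLCM as a function of both the number of classes and the number of distinct partitions. Domains need not consist of consecutive items. The homogeneous case with consecutive domains is close to Wyner's theorem, but the other cases appear to be new. Second, we show that heterogeneity lowers the cost of a cut from $W$ to exactly $T$. This makes tumula information a measure of mixture size. Third, we find the sharp gain in fit when the domain size and the number of classes are fixed.

The proofs use several known tools. Our rule for placing cuts combines regeneration of Markov chains (Athreya and Ney, 1978; Nummelin, 1978) with the observation that selecting a sample with a tilted law costs one relative entropy (Harsha et al., 2010). We reduce the number of classes by soft covering in two layers (Wyner, 1975; Cuff, 2013). Our converse uses a change of measure in the manner of Tyagi and Watanabe (2020).

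Section 2 sets up notation. Section 3 gives the number of classes required, and Section 4 treats models with few classes. Section 5 concludes. The longer proofs are in the appendices.

## 2 Notation

### 2.1 Items and Domains

The responses $X=(X_0,\dots,X_{J-1})$ follow a stationary Markov chain on $Q$ categories, with law $P$. The transition matrix $K$ is fixed, irreducible and aperiodic. It may contain structural zeros unless we say otherwise. Let $\sigma$ be the stationary law and let

$$\mu(a,b)=\sigma(a)K(a,b)$$

be the law of two consecutive items. We assume that $\mu$ is not a product.

We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $\mathrm{TV}$ for total variation distance, and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural. For a law $\nu$ on pairs with marginals $\nu',\nu''$, let $I(\nu)=D(\nu\|\nu'\otimes\nu'')$.

**Definition 1.** Let $\mathcal M(J,m,C,G)$ be the set of laws (1) with at most $C$ classes, at most $G$ distinct partitions, and at most $m$ items per domain. Put

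$$\mathsf{KL}^*=\min_{F\in\mathcal M}D(P\|F),\qquad \mathsf{TV}^*=\min_{F\in\mathcal M}\mathrm{TV}(P,F).$$

Thus $G=1$ is the homogeneous DLCM and $G=C$ is the heterogeneous DLCM. The misfit $\mathsf{KL}^*$ is the expected log-likelihood lost per respondent by the best model.

We call $t$ a *cut* of a partition if items $t-1$ and $t$ lie in different domains. Each class needs about $N:=J/m$ cuts or more.

### 2.2 Ensembles

The main results depend only on the laws that classes can assign to the two items at a cut.

**Definition 2.** An *ensemble* is a random law $\nu$ on pairs which takes finitely many values, each supported within the support of $\mu$. Its *class cost*, *partition cost* and *residual dependence* are

$$r=\mathbb E\,D(\nu\|\mu),\qquad s=D(\mathbb E\nu\,\|\,\mu),\qquad d=\mathbb E\,I(\nu).$$

Minimizing over ensembles, define

$$\Phi(R,S)=\min\{d:\ r\le R,\ s\le S\},\qquad R^*(S)=\min\{r:\ d=0,\ s\le S\}.$$

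The possible values of $(\mathbb E\nu,r,d)$ form the convex hull of a compact set in finite dimension. Hence the set of triples $(r,s,d)$ is compact. The next example shows that the constraints are feasible, so both minima are attained.

**Example 1.** The constant ensemble $\nu=\mu$ has $r=s=0$ and $d=I(\mu)$. The point mass at a pair drawn from $\mu$ has $s=d=0$, and $r$ is the entropy of $\mu$. △

The extreme values of $R^*$ are Wyner's common information and the tumula information:

$$W=\min\{\mathbb E\,D(\nu\|\mu):\ \nu\text{ always a product},\ \mathbb E\nu=\mu\},\qquad T=\min_{\nu',\nu''}D(\nu'\otimes\nu''\|\mu).$$

Indeed $R^*(0)=W$, while $R^*(S)\ge T$ for all $S$, with equality when $S\ge T$. The two quantities differ only in the constraint $\mathbb E\nu=\mu$.

## 3 Number of Classes

**Theorem 1.** *Consider any sequence of $(J,m,C,G)$ with $1\le G\le C$ along which*

$$m\to\infty,\qquad N=\frac Jm\to\infty,\qquad \frac{\ln C}{N}\to R<\infty,\qquad\frac{\ln G}{N}\to S.$$

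1. *$\mathsf{KL}^*/N\to\Phi(R,S)$.*
2. *If $R>R^*(S)$, then eventually $\mathsf{KL}^*\le e^{-cN}$ for some $c>0$. In particular $\mathsf{TV}^*\to0$.*
3. *If $R<R^*(S)$, then eventually $\mathsf{TV}^*\ge1-e^{-cN}$ for some $c>0$.*

*Proof.* Appendix A gives the lower bounds and Appendix B gives the upper bounds. ∎

No relation between the growth rates of $m$ and $N$ is required. Taking $S=0$ and $S=R$ answers the question in the title.

**Corollary 1.** *Fix $0<\epsilon<1$. Let $C_{\rm hom}$ and $C_{\rm het}$ be the least numbers of classes with which a homogeneous and a heterogeneous DLCM attain $\mathrm{TV}(P,F)\le\epsilon$. As $m\to\infty$ and $J/m\to\infty$,*

$$\ln C_{\rm hom}=(W+o(1))\frac Jm,\qquad \ln C_{\rm het}=(T+o(1))\frac Jm.$$

*The same holds under the criterion $D(P\|F)\le\epsilon$.*

The reason for the difference is as follows. When all classes cut at the same place, their product laws at that place must average to $\mu$. When classes cut at different places, any given place is cut by only a small share of them. Those classes can all use the cheapest product law. The many classes that do not cut there correct the average with a slight adjustment inside a domain, at negligible cost.

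**Theorem 2.** *We have $0<T\le W$. If every entry of $K$ is positive, then $T<W$.*

*Proof.* See Appendix C.1. ∎

So for positive $K$ we have $C_{\rm hom}=C_{\rm het}^{\,W/T+o(1)}$ with $W/T>1$. This power can be arbitrarily large.

**Example 2.** Code binary responses as $\pm1$ and let $\mu(a,b)=(1+\rho ab)/4$ with $0<\rho<1$. Let $\phi(x)$ be the divergence of a $\pm1$ variable with mean $x$ from a fair coin. Wyner (1975) computed $W=2\phi(\sqrt\rho)-\phi(\rho)$. A product law with means $x,y$ has divergence

$$\phi(x)+\phi(y)-xy\operatorname{artanh}\rho-\tfrac12\ln(1-\rho^2)$$

from $\mu$. Since $\phi(x)\ge x^2/2$, it follows that $T=-\frac12\ln(1-\rho^2)$ for $\rho\le\tanh1$.

| $\rho$ | $W$ | $T$ | $W/T$ |
|---|---|---|---|
| 0.1 | 0.0967 | 0.0050 | 19.2 |
| 0.3 | 0.2715 | 0.0472 | 5.8 |
| 0.5 | 0.4225 | 0.1438 | 2.9 |

As $\rho\to0$ we have $W/T\sim2/\rho$.

The separation can occur at realistic domain sizes. Bowers and Culpepper use $m=10$. With this value and $\rho=0.1$, Appendix C.2 shows that $C_{\rm hom}\ge e^{0.0073J}$ and $C_{\rm het}\le e^{0.0046J}$ for all large $J$. △

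Theorem 1 extends to populations that do have subgroups.

**Corollary 2.** *Let $P=\sum_kw_kP^{(k)}$ be a fixed finite mixture of chains as in Section 2.1, with thresholds $R_k^*$. In the setting of Theorem 1, if $R\ne R_k^*(S)$ for all $k$, then*

$$\mathsf{TV}^*\to\sum_{k:\,R<R_k^*(S)}w_k.$$

*Proof.* For any $F$,

$$1-\mathrm{TV}(P,F)=\sum_x\min\{P(x),F(x)\}\le\sum_k\min\{w_k,\,1-\mathrm{TV}(P^{(k)},F)\}.$$

Part 3 of Theorem 1 now gives the lower bound. For the upper bound, mix the approximations from part 2 with weights proportional to $w_k$. This multiplies the numbers of classes and partitions by a constant. When $S=0$, the construction in Appendix B uses the same single partition for every chain. ∎

**Remark 1.** Bowers and Culpepper impose two further restrictions for the sake of identifiability. No table $\theta_{cB}$ may factor. Also, the items must split into three sets that are independent in every class and whose pattern counts $\kappa_i$ satisfy $\sum_i\min(\kappa_i,C)\ge2C+2$. For $R>0$, Theorem 1 holds under these restrictions, with infima in place of minima. See Appendix C.3.

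## 4 Models with Few Classes

Applications use a handful of classes. In this section $m\ge2$ is fixed and every entry of $K$ is positive.

Let $N_0=\lceil J/m\rceil-1$, the least possible number of cuts. Extend the chain to all integer times and define

$$\iota_t=\ln\frac{\mu(X_{t-1},X_t)}{\sigma(X_{t-1})\sigma(X_t)},\qquad \Gamma(a)=\sum_{k\in\mathbb Z}\operatorname{Cov}(\iota_0,\iota_{a+km}).$$

For a vector of phases $\mathbf a\in\{0,\dots,m-1\}^G$, let $\Sigma(\mathbf a)$ be the covariance matrix with entries $\Gamma(a_i-a_j)$. Let $\gamma_G$ be the largest value of $\mathbb E\max_i\xi_i$ over centered Gaussian vectors $\xi$ whose covariance lies in the convex hull of these matrices.

**Theorem 3.**

1. *With one class, $\mathsf{KL}^*=N_0I(\mu)$.*
2. *There is a constant $\kappa=\kappa(K,m)$ such that homogeneous DLCMs have $\mathsf{KL}^*\ge N_0I(\mu)-\kappa\ln C$ for all $J$ and $C$.*
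3. *For fixed $1\le G\le C$, as $J\to\infty$,*
$$\mathsf{KL}^*=N_0I(\mu)-(\gamma_G+o(1))\sqrt{J/m}.$$
*For $G\ge2$ we have $\gamma_G\ge\gamma_2=\max_a\sqrt{(\Gamma(0)-\Gamma(a))/\pi}>0$.*

*Proof.* See Appendix D. ∎

To leading order, the gain depends on the number of partitions and not on the number of classes. On a long enough series, two heterogeneous classes outperform any fixed number of homogeneous classes.

This matters for interpretation. The classes that attain part 3 all have the same marginal response probabilities, and they differ only in where they cut. A large advantage in likelihood for a heterogeneous DLCM therefore need not indicate subgroups with different dependence structures.

**Example 2 (continued).** Here the $\iota_t$ are independent with variance $v=(1-\rho^2)\operatorname{artanh}^2\rho$. Hence $\gamma_2=\sqrt{v/\pi}$. A second heterogeneous class gains about $\sqrt{vJ/(\pi m)}$ in log-likelihood per respondent. △

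## 5 Conclusion

For a Markov time series, a DLCM pays for each cut with a constant factor in the number of classes. For large domains this factor is $e^W$ when domains are shared and $e^T$ when they are class-specific. Partially heterogeneous models lie on the curve $R^*(S)$ between the two. With few classes, the same freedom to move cuts rewards classes that do not correspond to subgroups.

These results concern the best approximation to the population law. They do not address estimation, or whether a sampler finds that approximation. We leave open the rate for exact representation, the exact rate at fixed $m$, and the extension to hidden Markov series.

## References

Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* 245.

Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika* 56. arXiv:1809.10272.

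Bowers, J. and Culpepper, S. (2022). Domain latent class models. arXiv:2205.08677.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59.

Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and unidentifiable models. *Biometrika* 61.

Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56.

Liu, W., Xu, G. and Chen, B. (2010). The common information of N dependent random variables. *Proc. 48th Allerton Conference*.

Marbac, M., Biernacki, C. and Vandewaele, V. (2015). Model-based clustering for conditionally correlated categorical data. *J. Classification* 32. arXiv:1401.5684.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.

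Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20.

Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. *Ann. Probab.* 25.

Schmitt, L., Girardi, F. and Burri, L. (2026). Tumula information and doubly minimized Petz Rényi lautum information. arXiv:2603.17005.

Sula, E. and Gastpar, M. (2019). On Wyner's common information in the Gaussian case. arXiv:1912.07083.

Tyagi, H. and Watanabe, S. (2020). Strong converse using change of measure arguments. *IEEE Trans. Inform. Theory* 66.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

Yu, L. and Tan, V. Y. F. (2018). Wyner's common information under Rényi divergence measures. *IEEE Trans. Inform. Theory* 64.

## Appendix A: Lower Bounds

Let

$$\psi(g)=\sup_{k\ge g}\max_{a,b}\left|\ln\frac{K^k(a,b)}{\sigma(b)}\right|.$$

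Since $K$ is irreducible and aperiodic, $\psi(g)\to0$. Suppose $Y_1,\dots,Y_n$ are runs of consecutive items, each starting at least $g$ steps after the previous one ends. The Markov property gives

$$e^{-n\psi(g)}\prod_iP(y_i)\ \le\ P(y_1,\dots,y_n)\ \le\ e^{n\psi(g)}\prod_iP(y_i).\tag{2}$$

The next lemma extracts an ensemble from any DLCM.

**Lemma 1.** *Let $F\in\mathcal M(J,m,C,G)$ and $g\ge1$, with $\psi(g)<\infty$ and $n=\lfloor J/(m+g)\rfloor\ge1$. Let $\tilde P$ be a law for which $\alpha=D(\tilde P\|P)$ and $\beta=D(\tilde P\|F)$ are finite. Then some ensemble has*

$$r\le\frac{\ln C+\alpha}{n}+\psi(g),\qquad s\le\frac{\ln G+\alpha}{n}+\psi(g),\qquad d\le\frac\beta n.$$

*Proof.* For $0\le i<n$, the $m+1$ items starting at $i(m+g)$ cannot all lie in one domain. For each partition used by $F$, choose in each of these runs two consecutive items from different domains. The chosen pairs are at least $g$ steps apart.

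Draw $X\sim\tilde P$, and then draw a class $Z$ with probabilities $\pi_cF_c(X)/F(X)$. Let $Y=(Y_1,\dots,Y_n)$ be the responses to the pairs chosen for $\Pi_Z$. Our ensemble is

$$\nu=\mathcal L(Y_i\mid Z,Y_1,\dots,Y_{i-1}),$$

where $\mathcal L$ denotes a conditional law and $i$ is independent and uniform on $\{1,\dots,n\}$. It is supported within the support of $\mu$ because $\tilde P\ll P$. Its mean is $\frac1n\sum_i\mathcal L(Y_i)$.

*The two costs.* Let $V$ be either $Z$ or $\Pi_Z$. Then

$$\mathbb E\,D(\mathcal L(X\mid V)\|P)=I(X;V)+\alpha.$$

Given $V$, the locations of the pairs are fixed. Data processing and (2) therefore yield

$$\mathbb E\,D(\mathcal L(Y\mid V)\|\mu^{\otimes n})\le I(X;V)+\alpha+n\psi(g).$$

For $V=Z$, the left side equals $nr$ by the chain rule, and $I(X;V)\le\ln C$. For $V=\Pi_Z$, the left side is at least $ns$ by the chain rule and convexity, and $I(X;V)\le\ln G$.

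*Residual dependence.* The law of $(X,Z)$ has divergence $\beta$ from the law $\pi_cF_c(x)$. By the chain rule and data processing,

$$\beta\ge\mathbb E\,D(\mathcal L(X\mid Z)\|F_Z)\ge\sum_i\mathbb E\,D\big(\mathcal L(Y_i\mid Z,Y_{<i})\,\big\|\,F_Z(Y_i\in\cdot\mid Y_{<i})\big).\tag{3}$$

Under $F_c$, the domains remain independent after conditioning on the responses to any fixed set of items. The two items of $Y_i$ lie in different domains. Hence the second argument of each divergence on the right of (3) is a product. The divergence of $\nu$ from any product is at least $I(\nu)$, so $\beta\ge nd$. ∎

*Proof of the lower bounds in Theorem 1.* Take $g=\lceil\sqrt m\rceil$, so that $n/N\to1$ and $\psi(g)\to0$.

For part 1, suppose $\mathsf{KL}^*/N\to\ell<\infty$ along a subsequence. Apply Lemma 1 with $\tilde P=P$ and an optimal $F$. By compactness of the set of triples, some ensemble has $r\le R$, $s\le S$ and $d\le\ell$. Thus $\ell\ge\Phi(R,S)$.

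For part 3, suppose the conclusion fails. Along a subsequence there are then models with $\omega:=1-\mathrm{TV}(P,F)=e^{-o(N)}$. Apply Lemma 1 with $\tilde P=\min(P,F)/\omega$. Both $\alpha$ and $\beta$ are at most $\ln(1/\omega)=o(N)$. Compactness gives an ensemble with $r\le R$, $s\le S$ and $d=0$. This contradicts $R<R^*(S)$. ∎

## Appendix B: Upper Bounds

### B.1 Placing One Cut

**Definition 3.** A *cut rule* of width $w$ is a conditional law $k(z\mid y)$ for $Z=(\tau,U)$ given a window $Y=(X_0,\dots,X_w)$ of the chain. Here $\tau\in\{1,\dots,w\}$ is the cut and $U$ is a label with finitely many values. Write

$$\bar r=I(Y;Z),\qquad\bar s=I(Y;\tau),\qquad\bar d=I(X_0,\dots,X_{\tau-1}\,;\,X_\tau,\dots,X_w\mid Z).$$

**Lemma 2.** *For every ensemble and every $\eta>0$ there is a cut rule with $\bar r\le r+\eta$, $\bar s\le s+\eta$ and $\bar d\le d+\eta$. It can be chosen so that $\bar d=0$ if $d=0$, and $w=1$ if $s=0$.*

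*Proof.* Let the ensemble take the value $\nu_u$ with probability $p_u>0$. Put $f_u=\nu_u/\mu$ on the support of $\mu$ and $f_u=0$ elsewhere. The function $f=\sum_up_uf_u$ has mean one under $\mu$. Write $e_t=(X_{t-1},X_t)$.

If $s=0$, then $f=1$ on the support. Take $w=1$ and choose the label $u$ with probability $p_uf_u(e_1)$. This rule has $(\bar r,\bar s,\bar d)=(r,0,d)$.

In general, fix $L>0$ and put $\epsilon=L/w$, with $w$ so large that $\epsilon\max f\le\frac12$. Visit $t=1,\dots,w-1$ in order. At time $t$, stop with label $u$ with probability $\epsilon p_uf_u(e_t)$. If no stop occurs, set $\tau=w$ and $U=X_w$. Define

$$\Lambda_t=\prod_{1\le j<t}\frac{1-\epsilon f(e_j)}{1-\epsilon},$$

and define a probability law $q$ by $q(t,u)=(1-\epsilon)^{t-1}\epsilon p_u$ for $t<w$ and $q(w,b)=(1-\epsilon)^{w-1}\sigma(b)$. The rule is then

$$k(t,u\mid Y)=q(t,u)\Lambda_tf_u(e_t)\quad(t<w),\qquad k(w,b\mid Y)=q(w,b)\Lambda_w\frac{1\{X_w=b\}}{\sigma(b)}.\tag{4}$$

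Let $w\to\infty$ with $L$ fixed. Uniformly in $t\le w$,

$$\ln\Lambda_t=-\frac Lw\sum_{j<t}(f(e_j)-1)+O(1/w).$$

Thus $\max_t|\ln\Lambda_t|$ is bounded, and it tends to zero almost surely by the ergodic theorem. Bounded convergence gives $\mathbb E\ln\Lambda_\tau\to0$ and, with (4),

$$\Pr(\tau<w,\,U=u,\,e_\tau=e)\to(1-e^{-L})\,p_u\nu_u(e),\qquad\Pr(\tau=w)\to e^{-L}.\tag{5}$$

*The two costs.* We have $I(Y;Z)\le\mathbb E\ln[k(Z\mid Y)/q(Z)]$, since the difference is $D(\mathcal L(Z)\|q)$. By (4) and (5),

$$\limsup_w\bar r\le(1-e^{-L})\,r+e^{-L}\ln(1/\min\sigma).$$

Summing (4) over labels replaces $f_u$ by $f$, and replaces the last factor at $t=w$ by one. The same argument then gives $\limsup_w\bar s\le(1-e^{-L})s$.

*Residual dependence.* For $t<w$ let

$$\Psi_{t,u}(y)=P(y_{<t}\mid y_{t-1})\,\nu_u'(y_{t-1})\cdot\nu_u''(y_t)\,P(y_{\ge t}\mid y_t),$$

and let $\Psi_{w,b}(y)=P(y\mid y_w=b)$. Each $\Psi_z$ makes the two sides of its cut independent. Hence $\bar d\le\mathbb E\,D(\mathcal L(Y\mid Z)\|\Psi_Z)$. Adding $D(\mathcal L(Z)\|q)\ge0$ gives

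$$\bar d\le\mathbb E\ln\frac{P(Y)k(Z\mid Y)}{q(Z)\Psi_Z(Y)}=\mathbb E\ln\Lambda_\tau+\mathbb E\left[1\{\tau<w\}\ln\frac{\nu_U(e_\tau)}{(\nu_U'\otimes\nu_U'')(e_\tau)}\right].$$

By (5), the right side tends to $(1-e^{-L})d$. Taking $L$ large and then $w$ large proves the three inequalities.

Finally, suppose $d=0$. Then every $\nu_u$ is a product, and $P(y)k(z\mid y)=q(z)\Lambda_t(y)\Psi_z(y)$ for each $z$ with cut $t$. The factor $\Lambda_t$ involves only items to the left of the cut. The two sides are therefore exactly independent given $Z$, and $\bar d=0$. ∎

### B.2 Sampling the Classes

The following is the standard soft covering bound (see Cuff, 2013). We include its short proof.

**Lemma 3.** *Let $(X,Z)$ take finitely many values, and let $Z_1,\dots,Z_M$ be independent copies of $Z$. For every real $a$,*

$$\mathbb E\,\mathrm{TV}\Big(P_X,\frac1M\sum_iP_{X\mid Z=Z_i}\Big)\le\Pr\Big(\ln\frac{P(Z\mid X)}{P(Z)}>a\Big)+\sqrt{e^a/M}.$$

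*Proof.* Put $h_z(x)=P(x\mid z)\,1\{P(x\mid z)\le e^aP(x)\}$. Then $\mathbb E\,h_Z(x)^2\le e^aP(x)^2$. The average of the $h_{Z_i}(x)$ thus has mean absolute deviation at most $P(x)\sqrt{e^a/M}$, which we sum over $x$. The remainder $P(\cdot\mid Z)-h_Z$ has expected mass equal to the displayed probability. It contributes at most that amount to the expected total variation. ∎

**Lemma 4.** *In the setting of Theorem 1, fix a cut rule with $\bar r<R$ and with either $\bar s<S$ or $w=1$. Then $\limsup\mathsf{KL}^*/N\le\bar d$. If $\bar d=0$, then eventually $\mathsf{KL}^*\le e^{-cN}$ for some $c>0$.*

*Proof.* Below, $c>0$ may change from line to line, and statements hold far enough along the sequence.

*Step 1: Domains.* Let $n=\lfloor(J-1-w)/(m-w)\rfloor$, so that $n/N\to1$. For $1\le i\le n$, let $Y_i$ be the window of $w+1$ items starting at $i(m-w)$. The windows are $m-2w$ steps apart, so (2) holds with $\psi:=\psi(m-2w)\to0$.

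Draw $X\sim P$ and apply the rule to each window, independently given $X$. Collect the outputs $Z_i=(\tau_i,U_i)$ as $\mathbf Z=(\boldsymbol\tau,\mathbf U)$. Cutting at the times $i(m-w)+\tau_i$ gives a partition $\Pi(\boldsymbol\tau)$ into runs of at most $m$ items.

*Step 2: Classes.* Let $P_{\mathbf z}$ be the law of $X$ given $\mathbf Z=\mathbf z$. Call the run from the last item of one window to the first item of the next a *bridge*. The corresponding runs at the two ends of the series also count as bridges. Each bridge lies in a single domain.

By the Markov property, $P(x)$ equals $\prod_iP(y_i)$ times a product of functions of single bridges. The conditional law $P(x\mid y_1,\dots,y_n)$ of the remaining items is also a product of such functions. It is defined for all window values once $\psi<\infty$.

If $\bar d=0$, each $P(y_i)k(z_i\mid y_i)$ factors across its cut. Then $P_{\mathbf z}$ is a product over $\Pi(\boldsymbol\tau)$, and we set $F_{\mathbf z}=P_{\mathbf z}$. If $\bar d>0$, let $\bar\Psi_z$ be the product of the laws of the two sides of a single window given $Z=z$, and set

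$$F_{\mathbf z}(x)=P(x\mid y_1,\dots,y_n)\prod_i\bar\Psi_{z_i}(y_i).$$

In both cases $F_{\mathbf z}$ is a valid class with partition $\Pi(\boldsymbol\tau)$.

*Step 3: Concentration.* Fix a small $\eta>0$. Let $\beta=n(\bar d+\eta)$ if $\bar d>0$, and let $\beta=0$ otherwise. We claim that, with probability at least $1-e^{-cn}$,

$$\ln\frac{P(\boldsymbol\tau\mid X)}{P(\boldsymbol\tau)}\le n(\bar s+\eta),\qquad\ln\frac{P(\mathbf U\mid X,\boldsymbol\tau)}{P(\mathbf U\mid\boldsymbol\tau)}\le n(\bar r-\bar s+\eta),\qquad\ln\frac{P_{\mathbf Z}(X)}{F_{\mathbf Z}(X)}\le\beta.\tag{6}$$

The last inequality is trivial when $\bar d=0$, so we may disregard it in that case. By (2), the joint law of the $(Y_i,Z_i)$ is within a factor $e^{n\psi}$ of the law of $n$ independent copies of $(Y,Z)$. The same holds for its marginals. Each left side of (6) is therefore within $2n\psi$ of the sum of the corresponding single-window log ratios. These summands are bounded on their support, with means $\bar s$, $\bar r-\bar s$ and $\bar d$ respectively. Hoeffding's inequality applies under the independent law. Returning to the true law costs a factor $e^{n\psi}=e^{o(n)}$, which proves the claim.

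*Step 4: Sampling.* Let

$$G'=\lceil e^{n(\bar s+2\eta)}\rceil,\qquad M=\lceil e^{n(\bar r-\bar s+2\eta)}\rceil,$$

except that $G'=1$ when $w=1$. For small $\eta$ we have $G'\le G$ and $G'M+1\le C$. Draw $G'$ independent copies of $\boldsymbol\tau$. For each, draw $M$ independent copies of $\mathbf U$ from its conditional law. Let $\hat P$ and $\hat F$ be the averages of $P_{\mathbf z}$ and $F_{\mathbf z}$ over the $G'M$ sampled values.

Apply Lemma 3 to $\boldsymbol\tau$, and then to $\mathbf U$ conditionally on each sampled $\boldsymbol\tau$. When $w=1$ the first application is unnecessary, because $\boldsymbol\tau$ is constant. By (6) and the triangle inequality, $\mathbb E\,\mathrm{TV}(P,\hat P)\le e^{-cn}$. By convexity,

$$\mathbb E\sum_x(\hat P(x)-e^\beta\hat F(x))_+\le\Pr\big(P_{\mathbf Z}(X)>e^\beta F_{\mathbf Z}(X)\big)\le e^{-cn}.$$

Hence some sample has $\sum_x(P(x)-e^\beta\hat F(x))_+\le e^{-cn}$. Fix such a sample.

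*Step 5: Divergence.* Let $F^\circ$ be the product of the marginals of $P$ over one of the sampled partitions. Then $P\le(\min\sigma)^{-n}F^\circ$. The law

$$F=(1-e^{-n})\hat F+e^{-n}F^\circ$$

belongs to $\mathcal M(J,m,C,G)$. It satisfies $\ln(P/F)\le An$ for a constant $A$, and $\sum_x(P-e^\beta F)_+\le e^{-cn}$. For $u\ge1$ we have $\ln u\le(1+\ln u)(1-1/u)$. Applying this to $u=P/(e^\beta F)$ wherever that ratio exceeds one gives

$$D(P\|F)\le\beta+(1+An)\sum_x(P(x)-e^\beta F(x))_+\le\beta+(1+An)e^{-cn}.$$

Since $\eta$ can be arbitrarily small, both conclusions follow. ∎

*Proof of the upper bounds in Theorem 1.* If $R=0$, then $\Phi(R,S)=I(\mu)$. A single class with consecutive domains of $m$ items has misfit $(\lceil J/m\rceil-1)I(\mu)$, as required.

Let $R>0$. For part 1, take an ensemble attaining $\Phi(R,S)$, and replace it by $\mu$ with small probability $\eta$. The new ensemble has $r<R$ and $d\le\Phi(R,S)+\eta I(\mu)$. By convexity it has $s<S$ or $s=0$. Apply Lemmas 2 and 4, and let $\eta\to0$.

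For part 2, take an ensemble attaining $R^*(S)$. With small probability, replace it by the point mass ensemble of Example 1. Then $d=0$, $r<R$, and $s<S$ or $s=0$. Lemmas 2 and 4 give the bound on $\mathsf{KL}^*$, and Pinsker's inequality gives $\mathsf{TV}^*\to0$. ∎

## Appendix C: Comparing the Models

### C.1 Proof of Theorem 2

The inequality $T\le W$ is immediate from the definitions. Also $T>0$, because its minimum is attained and $\mu$ is not a product.

Suppose $K$ is positive and $T=W$. Then $\mu=\sum_up_u\,\nu_u'\otimes\nu_u''$, where every $p_u>0$ and every term attains $T$. Minimizing over one factor with the other fixed gives

$$\nu_u''(b)\propto\exp\sum_a\nu_u'(a)\ln\mu(a,b),$$

and likewise for $\nu_u'$. In particular both factors are positive everywhere. For any categories $b,b'$, Jensen's inequality gives

$$\frac{\nu_u''(b')}{\nu_u''(b)}=\exp\sum_a\nu_u'(a)\ln\frac{\mu(a,b')}{\mu(a,b)}\le\sum_a\nu_u'(a)\frac{\mu(a,b')}{\mu(a,b)}.$$

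Multiply by $p_u\nu_u''(b)$ and sum over $u$. Both sides become $\sigma(b')$, so each application of Jensen's inequality was an equality. Hence $\mu(a,b')/\mu(a,b)$ does not depend on $a$. This makes $\mu$ a product, a contradiction. ∎

### C.2 Example 2 with Ten Items per Domain

Here $m=10$, $\rho=0.1$ and $\psi(g)=-\ln(1-10^{-g})$.

*Homogeneous bound.* Suppose $\mathrm{TV}(P,F)\le\epsilon$. Apply Lemma 1 with $g=3$ and $\tilde P\propto\min(P,F)$. Then $\alpha$ and $\beta$ are bounded, so $d\to0$. Because there is one partition, the $n$ pairs have fixed locations. By Chebyshev's inequality, their empirical law tends to $\mu$ in probability under $P$. The same holds under $\tilde P\le P/(1-\epsilon)$, so $\mathbb E\nu\to\mu$. Compactness gives $\liminf r\ge W$. Therefore

$$\liminf_J\frac{\ln C_{\rm hom}}J\ge\frac{W-\psi(3)}{13}>0.0073.$$

*Heterogeneous bound.* Use a cut rule of width 3. At $t=1,2$, stop with probability $1/[2(1+\rho X_{t-1}X_t)]$. If neither stop occurs, cut at $t=3$ and label $e_3$ by the width-one rule for an ensemble attaining $W$.

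The signs $X_{t-1}X_t$ are independent. At $t=1,2$, a stop has probability $\frac12$ and makes the sign fair, while continuing raises its mean to $0.2$. Thus $\bar d=0$. Let $\chi=D(\mathrm{Ber}(0.6)\|\mathrm{Ber}(0.55))<0.0051$. Averaging $D(\mathcal L(Y\mid Z)\|\mathcal L(Y))$ over $Z$ gives

$$\bar r=\tfrac12T+\tfrac14(\chi+T)+\tfrac14(2\chi+W)<0.0318.$$

Carry out Steps 1 and 2 of Lemma 4, with $n\sim J/7$ and $\psi=\psi(4)$. By (2) and the ergodic theorem, $\ln[P(\mathbf Z\mid X)/P(\mathbf Z)]\le n(\bar r+\psi(4)+\eta)$ with probability tending to one, for every $\eta>0$. Lemma 3 applied to $\mathbf Z$ then yields

$$\limsup_J\frac{\ln C_{\rm het}}J\le\frac{\bar r+\psi(4)}7<0.0046.\qquad∎$$

### C.3 Identifiability Restrictions

The lower bounds hold for any smaller model. For the upper bounds, let $t$ be the first item of a window. Every class built in Lemma 4 is a function of $x_{\le t}$ times a function of $x_{\ge t}$. Choose two such items, near $J/3$ and $2J/3$, and split every class according to the responses to them.

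This leaves $F$ unchanged and multiplies the number of classes by at most $Q^2$, which $\bar r<R$ permits. It also adds two cuts common to all classes. Each of the three resulting runs has at least $Q^{J/4}$ patterns, while the number of classes is at least two and is $e^{O(J/m)}$. The inequality in Remark 1 follows. Tables that do not factor are dense, so requiring them does not change the infima. ∎

## Appendix D: Few Classes

We use two published facts about a stationary chain with positive $K$.

*Concentration* (Marton, 1996; Paulin, 2015, Section 2). There is a constant $c_K$ with the following property. If changing $x_j$ changes $h(x)$ by at most $b_j$, then for all real $\lambda$,

$$\ln\mathbb E\,e^{\lambda(h-\mathbb Eh)}\le c_K\lambda^2\sum_jb_j^2,\qquad\text{and hence}\qquad\operatorname{Var}h\le2c_K\sum_jb_j^2.\tag{7}$$

*Central limit theorem* (a case of Peligrad and Utev, 1997, Theorem 2.2). Let the weights $a_{Jt}$ be uniformly bounded. If $J^{-1/2}\sum_{t=1}^{J-1}a_{Jt}(\iota_t-I(\mu))$ has a limiting variance, then it converges in law to the centered normal with that variance.

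For a partition $\Pi$ with domains of at most $m$ items, define the score

$$\ell_\Pi(x)=\ln\frac{P(x)}{\prod_{B\in\Pi}P_B(x_B)},$$

where $P_B$ is the marginal law of the items in $B$.

**Lemma 5.** *Let $\ell^*$ be the minimum of $\mathbb E\min_{i\le G}\ell_{\Pi_i}(X)$ over $G$ such partitions. There is a constant $\kappa=\kappa(K,m)$ for which*

$$\ell^*-\kappa\ln C\le\mathsf{KL}^*\le\ell^*+\ln G.$$

*Proof.* For the upper bound, mix the $G$ laws $\prod_{B\in\Pi_i}P_B$ with equal weights.

*Claim.* Every law $P'$ satisfies $\sum_{B\in\Pi}D(P_B'\|P_B)\le\kappa D(P'\|P)$.

To see this, put $\delta_B=\|P_B'-P_B\|_1$ and $v=\sum_B\delta_B^2$. Let

$$h(x)=\sum_B\delta_B\operatorname{sign}\big(P_B'(x_B)-P_B(x_B)\big).$$

Then $\mathbb E_{P'}h-\mathbb E_Ph=v$, and (7) applies with $\sum_jb_j^2\le4mv$. The variational formula for divergence gives $\lambda v\le D(P'\|P)+4mc_K\lambda^2v$. Taking $\lambda=1/(8mc_K)$ gives $v\le16mc_KD(P'\|P)$. Every entry of $P_B$ is at least $(\min K)^m$, so comparison with the chi-squared divergence gives $D(P_B'\|P_B)\le\delta_B^2/(\min K)^m$. The claim follows.

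Now let $F\in\mathcal M$. Draw $X\sim P$ and draw $Z$ as in Lemma 1. Write $P^{c}$ for the law of $X$ given $Z=c$. By the first inequality of (3), and because $F_Z$ is a product over $\Pi_Z$,

$$D(P\|F)\ge\mathbb E\,D\Big(P^Z\Big\|\prod_{B\in\Pi_Z}P^Z_B\Big)=\mathbb E\,\ell_{\Pi_Z}(X)+I(X;Z)-\mathbb E\sum_{B\in\Pi_Z}D(P^Z_B\|P_B).$$

By the claim, the right side is at least $\ell^*-\kappa I(X;Z)\ge\ell^*-\kappa\ln C$. ∎

*Proof of Theorem 3.*

*Parts 1 and 2.* Call a cut $t$ a *return* if $t$ is not the first item of its domain. Its predecessor $t'$ in that domain then satisfies $t'\le t-2$. The chain restricted to a domain is again Markov, so

$$\ell_\Pi(X)=\sum_{\text{cuts }t}\iota_t-\sum_{\text{returns }t}\ln\frac{K^{t-t'}(X_{t'},X_t)}{\sigma(X_t)}.\tag{8}$$

Let $\Pi$ have $N_0+k$ cuts. It has at least $N_0+1$ domains, so at most $k$ cuts are returns. Each return term has mean $I(X_{t'};X_t)\le I(X_0;X_2)=I(\mu)-\delta$, where $\delta=I(X_1;X_2\mid X_0)$. Here $\delta>0$, because $K$ is positive and its rows are not all equal. Thus

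$$\mathbb E\,\ell_\Pi\ge N_0I(\mu)+k\delta.\tag{9}$$

The partition $\Pi^\circ$ with cuts at the multiples of $m$ has $\mathbb E\,\ell_{\Pi^\circ}=N_0I(\mu)$. Lemma 5 with $G=1$ now gives parts 1 and 2.

*Part 3, lower bound.* Take any sequence of partitions $\Pi_1,\dots,\Pi_G$. The terms of (8) are uniformly bounded, and each item occurs in at most four of them. By (7), every score has variance $O(J)$.

Suppose some $\Pi_i$ has $k>J^{2/3}$. By (9) and the inequality $(y-a)_+\le y^2/(4a)$ for $a>0$, we have $\mathbb E(\ell_{\Pi^\circ}-\ell_{\Pi_i})_+=O(J^{1/3})$. Replacing $\Pi_i$ by $\Pi^\circ$ therefore raises $\mathbb E\min_i\ell_{\Pi_i}$ by $o(\sqrt J)$ at most. So we may assume that $k\le J^{2/3}$ for every partition.

By (7), the sum over returns then has standard deviation $O(J^{1/3})$. With (9), this gives

$$\mathbb E\min_i\ell_{\Pi_i}\ge N_0I(\mu)+\mathbb E\min_iH_i-o(\sqrt J),\qquad H_i=\sum_{\text{cuts }t\text{ of }\Pi_i}(\iota_t-I(\mu)).\tag{10}$$

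The cuts of a partition divide the series into $N_0+k+1$ runs of length at most $m$. Their total length is $J>N_0m$, so at most $(k+1)m$ runs are shorter than $m$. Hence the series splits into $O(J^{2/3})$ intervals, on each of which the cuts of every $\Pi_i$ coincide with a residue class modulo $m$. Let $\lambda_{\mathbf a}$ be the fraction of the series covered by intervals with phase vector $\mathbf a$.

The covariances of the $\iota_t$ decay geometrically, so each interval boundary contributes $O(1)$ to the covariance of $H=(H_1,\dots,H_G)$. It follows that

$$\operatorname{Cov}(H)=\frac Jm\sum_{\mathbf a}\lambda_{\mathbf a}\Sigma(\mathbf a)+O(J^{2/3}).$$

Along any subsequence on which the weights converge, the central limit theorem and the Cramér–Wold device show that $H/\sqrt{J/m}$ tends to a centered Gaussian vector $\xi$. Its covariance lies in the convex hull of the $\Sigma(\mathbf a)$. Second moments are bounded, so

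$$\frac{\mathbb E\min_iH_i}{\sqrt{J/m}}\to\mathbb E\min_i\xi_i=-\mathbb E\max_i\xi_i\ge-\gamma_G.$$

Together with (10) and Lemma 5, this proves the lower bound.

*Part 3, upper bound.* Take weights $\lambda_{\mathbf a}$ attaining $\gamma_G$. Divide the series into intervals of lengths $\lambda_{\mathbf a}J+O(1)$. Let $\Pi_i$ consist of runs, with cuts at the interval boundaries and, within interval $\mathbf a$, at the times congruent to $a_i$ modulo $m$. These partitions have $k=O(1)$ and no returns. Thus $\ell_{\Pi_i}=N_0I(\mu)+H_i+O(1)$. The same Gaussian limit and Lemma 5 give the upper bound.

*Positivity.* Repeating phases shows that $\gamma_G\ge\gamma_2$ for $G\ge2$. The formula for $\gamma_2$ follows from $\mathbb E\max(\xi_1,\xi_2)=\sqrt{\operatorname{Var}(\xi_1-\xi_2)/(2\pi)}$. It remains to show that

$$2(\Gamma(0)-\Gamma(1))=\lim_n\frac1n\operatorname{Var}\sum_{i=1}^n(\iota_{im}-\iota_{im+1})$$

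is positive. Given all items whose index is not a multiple of $m$, the summands are independent. The limit is therefore at least $\mathbb E\operatorname{Var}(\iota_1-\iota_2\mid X_0,X_2)$. If this were zero, $\mu(a,b)/\mu(b,a')$ would not depend on $b$ for any $a,a'$. Fixing $a'$ would then express $\mu$ as a product, a contradiction. ∎
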